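# Following the sparse optimum takes $N^{3/2}$ support changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret bounds for sparse tracking involve the path of the signal, whereas those of online convex optimization involve the path of the optimum. We ask how these two paths compare when the sensing matrix is Gaussian and the regularization is weak. If there are enough measurements for exact recovery, the $\ell_1$ optimum is the signal itself. We prove that, on the other side of the recovery threshold, a straight motion of a signal in $\mathbb R^N$ makes the optimum change its signed support order $N^{3/2}$ times, along a path order $\sqrt N$ times longer than that of the signal. We determine the leading constants of both means and the joint limit law of the speed and of the time to the next change.**

Fosson, Matamoros, Gregori and Magli [1] track a sparse signal $\widetilde x_t\in\mathbb R^N$ from $y_t=A\widetilde x_t\in\mathbb R^M$ by means of the Elastic-net

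$$f_t(x)=\tfrac12\|y_t-Ax\|_2^2+\lambda\|x\|_1+\tfrac\mu2\|x\|_2^2. \tag{1}$$

They bound the dynamic regret in terms of the path length $\widetilde C_T$ of the signal. The earlier bounds [2], [3] use the path length $C_T$ of the minimizers. The variations of signal and optimum are plotted together in [1], but their ratio is not determined. How much farther does the optimum travel, and how often does its support change? The latter count is the number of steps of the homotopy methods that update the optimum exactly from one frame to the next [4].

In the worst case, $\ell_1$ solution paths have exponentially many pieces [5]. The closest average-case results are Borgwardt's, on planar sections of the convex hull of $N$ random points in $\mathbb R^M$ [6], [7]. They assume a plane independent of the data. They give order $M^{3/2}\sqrt{\log N}$ for Gaussian points when $N\to\infty$ with $M$ fixed, and the upper bound $O(N^2)$ when $M$ is proportional to $N$. Local Lipschitz bounds for the Lasso [8] depend on the conditioning of the active columns. The asymptotic theory of [9], [10], [11] describes the optimum for one frame, at a scale too coarse to see single support changes.

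This work answers both questions in the proportional regime. Let $A$ have independent $\mathcal N(0,1/M)$ entries, with $M/N\to\delta\in(0,1)$. The signal moves between two deterministic frames:
$$\widetilde x(s)=\widetilde x(0)+sw,\qquad s\in[0,1].$$
As $\lambda\to0$ and $\mu/\lambda\to0$, the minimizer of (1) tends to

$$x^\star(s)=\operatorname{argmin}\{\|x\|_1:Ax=A\widetilde x(s)\}.$$

Almost surely, any $M$ columns of $A$ are independent and no vector $A^Tu$ has more than $M$ entries of modulus one. By linear programming duality, $x^\star(s)$ is then unique, has at most $M$ non-zero entries, and is continuous and piecewise linear in $s$.

Let $K+1$ be the number of maximal open intervals of $[0,1]$ on which $\operatorname{sgn}x^\star$ is constant. Let $\Delta(s)$ be the time from $s$ to the next change, continuing the motion if necessary. Let $C_\infty=\int_0^1\|\dot x^\star(s)\|_2\,ds$. If the motion is sampled at $T$ equally spaced times, then $\widetilde C_T=\|w\|_2$, and $C_T\to C_\infty$ as $T\to\infty$.

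We make two assumptions, in the notation of Table I.

(A1) The empirical law of the pairs $(\widetilde x_i(0),\widetilde x_i(1))$ converges in the Wasserstein distance $W_2$ to the law of $(X_0,X_1)$, where $X_0,X_1$ are linearly independent in $L^2$.

(A2) For every $s\in[0,1]$, $\delta<\delta_*(\mathbb P(X_s\ne0))$, where $\delta_*$ is the Donoho–Tanner threshold [12], [13].

**Table I. Notation**

| Symbol | Definition |
|---|---|
| $\mathbb S_\alpha$ | soft thresholding at level $\alpha$ |
| $Z$, $\phi$ | standard Gaussian independent of $(X_0,X_1)$, and its density |
| $\delta_*(\rho)$ | $\inf_{\alpha\ge0}\{\rho(1+\alpha^2)+(1-\rho)\mathbb E\,\mathbb S_\alpha(Z)^2\}$ |
| $\dot X$, $X=X_s$ | $X_1-X_0$, $\quad X_0+s\dot X$ |
| $U$, $e$, $\xi$ | $\nu X+Z$, $\quad\mathbb S_\alpha(U)-\nu X$, $\quad(Z-e)/\alpha\in[-1,1]$ |
| $J$ | the event $\lvert U\rvert\le\alpha$ |
| $\nu(s),\alpha(s)$ | the positive solution of $\mathbb P(J^c)=\mathbb Ee^2=\delta$ (Lemma 1) |
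| $\gamma(s)$ | $\nu\,\mathbb E[\phi(\alpha-\nu X)+\phi(\alpha+\nu X)]$ |
| $\omega(s)^2$ | $\min_t\{\mathbb E[(\dot X-tX)^2;J]+\delta^{-1}(\mathbb E[\xi(\dot X-tX);J])^2\}$ |

Our contribution consists of (a) a local limit law, (b) the resulting count and length, and (c) lower bounds for the Elastic-net itself. We write $Y_N\gtrsim a_N$ if $a_N/Y_N$ is bounded in probability, and $Y_N\asymp a_N$ if $Y_N/a_N$ is also. All three theorems assume (A1)–(A2).

**Theorem 1.** *Let $\chi$ be a chi variable with three degrees of freedom, and $\zeta$ an independent exponential variable of mean one. For every $s\in(0,1)$,*
$$\left(\frac{\|\dot x^\star(s)\|_2}{N},\ N^{3/2}\Delta(s)\right)\xrightarrow{d}\left(\frac{\sqrt\delta\,\omega}{\chi},\ \frac{\sqrt{2\pi}\,\chi\zeta}{\gamma\omega}\right).$$

**Theorem 2.** *We have $K\asymp N^{3/2}$ and $C_\infty/\|w\|_2\asymp\sqrt N$. Moreover, there are events $\mathcal E_N$ of probability tending to one such that*
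$$\frac{\mathbb E[K\mid\mathcal E_N]}{N^{3/2}}\to\frac1\pi\int_0^1\gamma\omega\,ds,\qquad \frac{\mathbb E[C_\infty\mid\mathcal E_N]}{N}\to\sqrt{\frac{2\delta}\pi}\int_0^1\omega\,ds.$$
*The limits are the same for any subevents of $\mathcal E_N$ whose probability tends to one.*

**Theorem 3.** *If $0<\lambda\le N^{-3}$ and $0<\mu\le\lambda N^{-3}$, the Elastic-net minimizer visits $\gtrsim N^{3/2}$ signed supports, and its path is $\gtrsim\sqrt N$ times longer than that of the signal.*

The theorems apply to consecutive frames of model (M1) of [1], in which the support of the signal is constant, whenever $k/N\to\rho$ and $\delta<\delta_*(\rho)$. The proportions simulated there lie just inside this regime, since $\delta=0.2$ and $\delta_*(0.05)\approx0.204$.

If instead $\delta>\delta_*(\rho)$, where $\rho$ is the limiting density of the union of the two supports, then $x^\star\equiv\widetilde x$ with high probability. Indeed, the segment has $O(N)$ sign patterns, and recovery fails for each with exponentially small probability [13]. Table II compares these results with earlier counts.

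We do not prove that $K/N^{3/2}$ concentrates, and the parameter range in Theorem 3 is not optimized.

**Table II. Number of pieces of solution paths**

| | Setting | Pieces |
|---|---|---|
| [5] | Lasso, varying $\lambda$, worst case | $(3^N+1)/2$ |
| [6] | Gaussian, independent plane, $M$ fixed | mean of order $M^{3/2}\sqrt{\log N}$ |
| [7] | rotation invariant, independent plane | mean $O(M^2N^{1/(M-1)})$ |
| From [13] | moving signal, exact recovery | at most $N+1$ |
| This work | moving signal, (A1)–(A2) | $\asymp N^{3/2}$, with the constant of the conditional mean |

We now give the proofs. Lemmas 1 and 2 are a noiseless version, uniform in $s$, of the known description of the optimum [9], [10], [11]. Lemma 3 applies classical properties of the matrix $t$ distribution [14] to the simplex tableau; Gaussian tableaux were also used in [15]. The main step is to combine this exact law with a contraction of the simplex, which gives access to the entries of size $1/N$.

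Below, $\|\cdot\|$ is the Euclidean or operator norm, $r_-=\max(-r,0)$, and "w.h.p." means with probability tending to one. We put $h(s)=x^\star(s)-\widetilde x(s)\in\ker A$. By (A1), the frames have norm $O(\sqrt N)$ and largest entry $o(\sqrt N)$, and $\|w\|\asymp\sqrt N$.

**Lemma 1.** *The pair $(\nu,\alpha)$ exists, is unique, and is continuous in $s$. The functions $\gamma,\omega$ are positive and continuous. With $m(s)=\mathbb E|X+e/\nu|>0$,*
$$\mathbb E\xi e=0,\qquad m=\mathbb E\xi X,\qquad m'=\mathbb E\xi\dot X. \tag{2}$$

*Proof.* For each $\nu\ge0$, the equation $\mathbb P(J^c)=\delta$ determines $\alpha$, continuously in $(s,\nu)$. Gaussian integration by parts gives $\mathbb EZe=\delta$. At $\nu=0$ we have $\mathbb Ee^2<\mathbb EZe=\delta$. As $\nu\to\infty$, Fatou's lemma along subsequences on which $\alpha$ converges in $[0,\infty]$ gives
$$\liminf\mathbb Ee^2\ge\delta_*(\mathbb P(X\neq0))>\delta.$$
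Hence a solution exists. It satisfies $\alpha\mathbb E\xi e=\mathbb EZe-\mathbb Ee^2=0$. Since $|X+e/\nu|=\xi(X+e/\nu)$, also $m=\mathbb E\xi X$.

Let hats denote a solution at time $\hat s$, built on the same $Z$. Then $\alpha\mathbb E\xi\hat e=\delta-\mathbb Ee\hat e=\frac12\mathbb E(e-\hat e)^2$, so
$$\hat m\ge\mathbb E\xi(\hat X+\hat e/\hat\nu)=m+(\hat s-s)\mathbb E\xi\dot X+\frac{\mathbb E(e-\hat e)^2}{2\alpha\hat\nu}. \tag{3}$$
For $\hat s=s$, this inequality and its symmetric version force $e=\hat e$. As $Z-e$ is $\nu X+Z$ clipped to $[-\alpha,\alpha]$, the two solutions coincide.

The root $\nu$ is unique and $\mathbb Ee^2-\delta$ changes sign there, so it is continuous in $s$. Now (3) and its symmetric version give the formula for $m'$. Finally, $\mathbb P(J\mid X_0,X_1)>0$, so $X_0$ and $X_1$ remain linearly independent on $J$. Thus $\omega$ is positive and continuous, as is $\gamma$. ∎

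**Lemma 2.** *Let $\mathcal L_N(h)$ be the empirical law of $(\widetilde x_i(0),\widetilde x_i(1),h_i)$, and $\mathcal L_s$ the law of $(X_0,X_1,e/\nu)$. Then $\sup_sW_2(\mathcal L_N(h(s)),\mathcal L_s)\to0$ in probability.*

*Proof.* The width of a closed cone is the mean of $\sup\langle g,h\rangle/\|h\|$ over its non-zero elements, where $g$ is standard Gaussian. We use two results, for fixed $\theta>0$:

- A closed cone of width at most $(1-\theta)\sqrt M$ meets $\ker A$ only at zero, w.h.p. [16].
- A closed convex cone of width at least $(1+\theta)\sqrt M$ meets $\ker A$ nontrivially, w.h.p. [13].

The supremum is 1-Lipschitz in $g$, so it suffices to estimate it w.h.p.

Fix $s$. Let $\beta=\mathbb E[|X|(1-|\xi|)]>0$ and, for $\epsilon<\beta/2$,
$$D_\epsilon=\{h:\|\widetilde x+h\|_1\le(m+\epsilon)N\}.$$
Since $\mathbb E|X|\ge m+\beta$, all its elements have $\|h\|\ge\beta\sqrt N/3$ for large $N$. Let $\mathbf e,\boldsymbol\xi$ be the vectors obtained by evaluating $e,\xi$ at $(\widetilde x_i,g_i)$, so that $g=\mathbf e+\alpha\boldsymbol\xi$.

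The vector $h=\mathbf e/\nu+\epsilon\boldsymbol\xi/2$ belongs to $D_\epsilon$ w.h.p. By (2),
$$\langle g,h\rangle/N\to\delta/\nu+\alpha\epsilon\,\mathbb E\xi^2/2,\qquad\|h\|^2/N\to\delta/\nu^2+O(\epsilon^2).$$
For small $\epsilon$, the second result therefore applies to the cone generated by $D_\epsilon$. Hence $\|x^\star(s)\|_1\le(m+\epsilon)N$ w.h.p., for every $\epsilon>0$.

Next fix $\eta>0$, and let $D'$ consist of the $h\in D_\epsilon$ with $W_2(\mathcal L_N(h),\mathcal L_s)\ge\eta$. W.h.p. all of them satisfy $\|h-\mathbf e/\nu\|\ge\eta\sqrt N/2$. The entries of $\widetilde x+t\mathbf e/\nu$ with $|\xi_i|<1$ equal $(1-t)\widetilde x_i$. Comparing its $\ell_1$ norm with its inner product with $\boldsymbol\xi$ gives, uniformly in $t>0$,
$$\|\widetilde x+t\mathbf e/\nu\|_1/N\ge m+\beta|t-1|-(1+t)o_P(1).$$
Write $h\in D'$ as $t(\mathbf e/\nu+r)$ with $t=\nu\|h\|/\|\mathbf e\|$. If $\|r\|\le\eta'\sqrt N$ with $\epsilon\le\eta'<\beta/2$, the last display gives $|t-1|=O(\eta')$, and so $\|h-\mathbf e/\nu\|=O(\eta'\sqrt N)$. This is impossible for $\eta'$ small in terms of $\eta$.

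Thus $\langle\mathbf e,h\rangle\le(1-\theta)\|\mathbf e\|\|h\|$ on $D'$, with $\theta>0$ independent of $\epsilon\le\eta'$. Also
$$\langle\boldsymbol\xi,h\rangle\le\|\widetilde x+h\|_1-\langle\boldsymbol\xi,\widetilde x\rangle\le(\epsilon+o_P(1))N.$$
The cone generated by $D'$ therefore has width at most $(1-\theta+O(\epsilon))\sqrt M$. For small $\epsilon$, $\ker A$ misses $D'$ w.h.p.

Finally, $\|\widetilde x(s)+h(\hat s)\|_1\le\|x^\star(s)\|_1+2|\hat s-s|\|w\|_1$. So w.h.p. $h(\hat s)\in D_\epsilon\setminus D'$ for all $\hat s$ in a fixed neighborhood of $s$. Compactness and the continuity of $\mathcal L_s$ conclude the proof. ∎

The optimum has at most $M$ non-zero entries, and its limit $\mathbb S_\alpha(U)/\nu$ is non-zero with probability exactly $\delta$. The fraction of entries with $0<|x_i^\star|\le r$ is therefore $O(r)+o_P(1)$, uniformly in $s$. It follows that Lemma 2 remains true with $\operatorname{sgn}x_i^\star$ appended to the triples and $\xi1_{J^c}$ appended to their limit.

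Consequently, for a large constant $L$, the following event $\mathcal E_N$ holds w.h.p. For all $s\in[0,1]$, $\|x^\star(s)\|_1\ge N/L$ and $\|h(s)\|^2\le LN$, and the Gram matrix of the two frames, restricted to the zero set of $x^\star(s)$, is at least $(N/L)I$.

For fixed $s$, the support has exactly $M$ elements almost surely on $\mathcal E_N$. Indeed, if $|S|<M$ and $\widetilde x_{S^c}\ne0$, then $A\widetilde x$ is almost surely outside the range of $A_S$.

A *basis* is a set $S$ of $M$ indices together with signs $\sigma\in\{\pm1\}^S$. Writing $\circ$ for the entrywise product, define
$$B=\operatorname{diag}(\sigma)A_S^{-1}A_{S^c},\quad q=B^T\mathbf 1,\quad v=\widetilde x_{S^c}(s),\quad b=\sigma\circ\widetilde x_S(s),\quad z=b+Bv.$$
By duality, the basis is the signed support of $x^\star(s)$ exactly when
$$z>0\quad\text{and}\quad\|q\|_\infty\le1. \tag{4}$$
In that case $z=|x_S^\star|$. In every case $\dot z=\sigma\circ w_S+Bw_{S^c}$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and put
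$$n=N-M,\quad\Sigma=I+qq^T/M,\quad a^2=v^T\Sigma v,\quad c=\Pi(z-b),\quad F=\mathbf 1^Tb+q^Tv.$$
Under (4), $F=\|x^\star\|_1$ and $a^2+\|c\|^2=\|h\|^2$.

**Lemma 3.** *Fix $s$ and a basis with $v\ne0$. The density of $q$ is proportional to $(1+\|q\|^2/M)^{-(n+1)/2}$. Given $q$, the vector $z$ has density*
$$p(z)=\mathrm{const}\cdot a^2(a^2+\|c\|^2)^{-(M+1)/2} \tag{5}$$
*on the hyperplane $\mathbf 1^Tz=F$. For $u\in\mathbb R^n$, put $\kappa_u=u^T\Sigma v/a^2$ and $\Omega_u=\|\Sigma^{1/2}(u-\kappa_uv)\|$. Given $(q,z)$,*
$$Bu\overset d=\frac{q^Tu}M\mathbf 1+\kappa_uc+\frac{\Omega_u}\chi\left(I+\frac{cc^T}{a^2}\right)^{1/2}\Pi g, \tag{6}$$
*where $g\in\mathbb R^M$ is standard Gaussian and independent of $\chi$.*

*Proof.* Let $H$ be a $d\times d$ standard Wishart matrix with $M$ degrees of freedom. Let $Y$ have $k$ columns which, given $H$, are independent $\mathcal N(0,H^{-1})$. Integrating over $H$ shows that the density of $Y$ is proportional to $\det(I+Y^TY)^{-(M+k)/2}$. Call this law $\mathcal T(d,k)$. Taking $H=MA_S^TA_S$, with the signs absorbed in the columns, gives $B\sim\mathcal T(M,n)$.

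Regard $Y=\Pi B\Sigma^{-1/2}$ as a matrix with $M-1$ rows. Then
$$\det(I+B^TB)=\det\Sigma\,\det(I+Y^TY),$$
and the change of variables has Jacobian proportional to $(\det\Sigma)^{(M-1)/2}$. So $q$ has the stated density, and $Y\sim\mathcal T(M-1,n)$ is independent of $q$.

Apply $Y$ to the orthonormal pair obtained from $\Sigma^{1/2}v,\Sigma^{1/2}u$ by Gram–Schmidt, completed arbitrarily if $\Omega_u=0$. This gives $(Y_1,Y_2)\sim\mathcal T(M-1,2)$, with
$$c=aY_1,\qquad\Pi Bu=\kappa_uc+\Omega_uY_2.$$
Since $Y_1\sim\mathcal T(M-1,1)$, we obtain (5). Given $Y_1$, the density of $Y_2$ is proportional to
$$\left(1+Y_2^T(I+Y_1Y_1^T)^{-1}Y_2\right)^{-((M-1)+3)/2}.$$
This is the law of $(I+Y_1Y_1^T)^{1/2}\Pi g/\chi$. ∎

Condition (4) involves only $(q,z)$. Hence (6) also holds for the optimal basis, conditionally on that basis and on $(q,z)$.

Call a basis *regular at $s$* if $\|q\|_\infty\le1$, $F\ge N/L$, and the Gram matrix of the frames on $S^c$ is at least $(N/L)I$. Regularity does not involve $z$, and on $\mathcal E_N$ every optimal basis is regular. Write $\kappa,\Omega$ for the values at $u=w_{S^c}$, and define
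$$\Gamma=\frac MF\left(1-\frac{\langle c,z\rangle}{a^2+\|c\|^2}\right).$$
For regular bases $I\preceq\Sigma\preceq(N/M)I$. Since $\langle c,z\rangle=\|c\|^2+\langle c,b\rangle$, we have uniformly
$$a,\Omega\asymp\sqrt N,\qquad\kappa,\ \Gamma,\ \frac{q^Tw_{S^c}}M=O(1),\qquad c=z-b+O(1)\mathbf 1. \tag{7}$$
Let $\mathcal G_s$ be the event that the optimal basis is regular and $\|h(s)\|^2\le LN$. It contains $\mathcal E_N$ up to a null set. We have $\mathbb E\chi^{-1}=\sqrt{2/\pi}$ and $\mathbb E\chi^{-2}=1$. Applying (6) to $w_{S^c}$ and to the coordinate vectors thus gives, uniformly in $s$,
$$\mathbb E[\|\dot z\|^2;\mathcal G_s]=O(N^2),\qquad\mathbb E[\|B\|_{\mathrm F}^2;\mathcal G_s]=O(N^2). \tag{8}$$

**Lemma 4.** *For the optimal basis at $s\in(0,1)$, $\Omega/\sqrt N\to\omega$ and $\Gamma\to\gamma/\delta$ in probability.*

*Proof.* The convex functions $\|x^\star(s)\|_1/N$ converge to the differentiable function $m$, so their derivatives converge too. By (2),
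$$\frac{\sigma^T\widetilde x_S+q^Tv}N\to\mathbb E\xi X,\qquad\frac{\sigma^Tw_S+q^Tw_{S^c}}N\to\mathbb E\xi\dot X.$$
By Lemma 2 with signs, the terms on $S$ converge to the contributions of $J^c$. Hence $q^Tv/N\to\mathbb E[\xi X;J]$ and $q^Tw_{S^c}/N\to\mathbb E[\xi\dot X;J]$. The normalized Gram matrix on $S^c$ also converges, which proves the first claim.

For the second, use
$$\|h\|^2-\langle c,z\rangle=-\langle h,\widetilde x\rangle+F\sigma^Th_S/M.$$
Here $-\langle h,\widetilde x\rangle/N\to\alpha m/\nu$, and
$$\sigma^Th_S/N\to\mathbb E[Z\operatorname{sgn}U-\alpha;J^c]/\nu=\gamma/\nu^2-\alpha\delta/\nu.$$
So $(\|h\|^2-\langle c,z\rangle)/N\to m\gamma/(\delta\nu^2)$. Since $\|h\|^2/N\to\delta/\nu^2$ and $M/F\to\delta/m$, the claim follows. ∎

We now turn to the small entries. Let $\tau\ge0$ be a vector with $t=\mathbf 1^T\tau/F<1$. Within the hyperplane $\mathbf 1^Tz=F$, the map $z\mapsto\tau+(1-t)z$ sends $\{z>0\}$ onto $\{z>\tau\}$. Therefore
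$$\int_{z>\tau}p(z)\,dz=(1-t)^{M-1}\int_{z>0}p(z+\tau-tz)\,dz, \tag{9}$$
where $dz$ is Lebesgue measure in any $M-1$ of the coordinates.

**Lemma 5.** *Let $\psi_1,\dots,\psi_M\ge0$ be i.i.d., with a fixed law of finite variance, and independent of $A$. For the optimal basis at $s\in(0,1)$,*
$$\mathbb P(Nz_i>\psi_i\text{ for all }i)\to\exp(-\gamma\,\mathbb E\psi_1).$$

*Proof.* Put $\tau=\psi/N$. We may restrict to regular bases and to $\|\psi\|^2\le(1+\mathbb E\psi_1^2)N$. Then $t=O(1/N)$ and $\|\tau\|=O(N^{-1/2})$. Integrate (9) over $q$ and sum over the bases. This expresses the probability as the expectation, at the optimal basis, of
$$\Lambda=(1-t)^{M-1}p(z+\tau-tz)/p(z).$$
The displacement changes $c$ by $\Pi\tau-t(c+\Pi b)$, whose norm is $O(\|h\|/N)$. By (5),
$$\log\Lambda=-\Gamma\,\mathbf 1^T\tau-M\langle c,\tau\rangle/\|h\|^2+O(1/N),$$
and this is uniformly bounded. Since $c\perp\mathbf 1$, the second term has mean zero and variance $O(1/N)$ under the unrestricted law of $\psi$. Also $\mathbf 1^T\tau\to\delta\,\mathbb E\psi_1$. Lemma 4 and bounded convergence conclude the proof. ∎

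*Proof of Theorem 1.* The speed is $\|\dot z\|$, and $\Delta=\sup\{r:z+r\dot z>0\}$. We may generate $\dot z$ from (6), with $(g,\chi)$ independent of $A$. Note that
$$(I+cc^T/a^2)^{1/2}\Pi g=\Pi g+\theta c/a,\qquad|\theta|\le|\langle g,c/\|c\|\rangle|.$$
By (7),
$$\dot z=\frac\Omega\chi\,g+\vartheta z+r,\qquad\vartheta=O_P(1),\quad\|r\|=O_P(\sqrt N),\quad\|r\|_\infty=o_P(\sqrt N).$$
As $\|z\|=O_P(\sqrt N)$, Lemma 4 gives $\|\dot z\|/N-\sqrt\delta\,\omega/\chi\to0$ in probability.

Condition on $\chi$, fix $u>0$ and $0<\epsilon<1$, and put
$$\psi_i^\pm=\max\{0,\ (1\pm\epsilon)u\omega(g_i)_-/\chi\pm\epsilon\}.$$
Outside an event of vanishing probability, the event $\Delta>uN^{-3/2}$ is implied by $Nz>\psi^+$ and implies $Nz>\psi^-$. Apply Lemma 5 and let $\epsilon\to0$. Since $\mathbb EZ_-=1/\sqrt{2\pi}$,
$$\mathbb P(N^{3/2}\Delta>u\mid\chi)\to\exp\left(-\frac{u\gamma\omega}{\sqrt{2\pi}\,\chi}\right).$$
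This is the stated joint law. ∎

*Proof of Theorem 2.* We start with the length. By (8), the variables $1_{\mathcal E_N}\|\dot x^\star(s)\|/N$ are bounded in $L^2$, uniformly in $s$. Theorem 1 and Fubini's theorem give the limit of the mean, and $C_\infty=O_P(N)$ follows. For small $r$, Theorem 1 makes the expected measure of $\{s:\|\dot x^\star(s)\|\le rN\}$ asymptotically small. By Markov's inequality, $C_\infty\gtrsim N$.

Next we bound $K$ from below. Within each piece, the times with $\Delta(s)\le uN^{-3/2}$ have measure at most $uN^{-3/2}$. Hence
$$(K+1)N^{-3/2}\ge u^{-1}\operatorname{Leb}\{s\in[0,1]:N^{3/2}\Delta(s)\le u\}. \tag{10}$$
For large $u$, this measure exceeds $1/2$ with probability close to one, so $K\gtrsim N^{3/2}$. Taking expectations in (10) gives
$$\liminf\frac{\mathbb E[K;\mathcal E_N]}{N^{3/2}}\ge\int_0^1\frac{1-\mathbb E\exp(-u\gamma\omega/(\sqrt{2\pi}\chi))}u\,ds.$$
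As $u\downarrow0$, the right side tends to $\pi^{-1}\int_0^1\gamma\omega\,ds$.

For the upper bound, let $K'$ count the triples (basis, $i$, $s$) such that the basis is regular at $s\in(0,1)$, $z(s)\ge0$, $z_i(s)=0$ and $\dot z_i<0$. Every piece contains a rational time, so almost surely on $\mathcal E_N$ it corresponds to a basis. Thus $K\le K'$ on $\mathcal E_N$.

Fix a basis satisfying the Gram condition, and condition on $q$. By the proof of Lemma 3, $(z(0),\dot z)$ has a continuous density on a product of two hyperplanes. For fixed $\dot z$, the substitution $z(0)=z-s\dot z$ with $z_i=0$ has Jacobian $|\dot z_i|$. This yields Rice's formula for the expected contribution of the basis to $K'$:
$$\int_0^11_{\mathrm{regular}}\sum_i\int_{z\ge0,\ z_i=0}\mathbb E[(\dot z_i)_-\mid q,z(s)=z]\,p(z)\,dz\,ds.$$
On the face $z_i=0$, (7) gives $c_i=o(\sqrt N)$. By (6), $\dot z_i$ is then distributed as
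$$o(\sqrt N)+\Omega\,(1-1/M+c_i^2/a^2)^{1/2}Z/\chi.$$
Its negative part has mean $(1+o(1))\Omega/\pi$, uniformly. Differentiating (9) with $\tau=r\mathbf 1$ at $r=0$ gives
$$\sum_i\int_{z\ge0,\ z_i=0}p(z)\,dz=\int_{z>0}\left((M+1)\Gamma-\frac{2M}F\right)p(z)\,dz.$$
Integrate over $q$ and sum over the bases. By (4),
$$\mathbb EK'=\frac{1+o(1)}\pi\int_0^1\mathbb E\left[\Omega\left((M+1)\Gamma-\frac{2M}F\right);\ \text{the optimal basis is regular}\right]ds.$$
By (7), Lemma 4 and bounded convergence, $N^{-3/2}\mathbb EK'\to\pi^{-1}\int_0^1\gamma\omega\,ds$. This matches the lower bound and gives $K=O_P(N^{3/2})$. Every step also applies to subevents of $\mathcal E_N$ of probability tending to one. ∎

*Proof of Theorem 3.* Fix $s\in(0,1)$. We first show that w.h.p. the optimal basis satisfies
$$\min_iz_i\ge N^{-1.1},\qquad\|B\|+\|A_S^{-1}\|\le N^{1.1},\qquad\|q\|_\infty\le1-N^{-1.1}. \tag{11}$$
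The first bound follows from Lemma 5 with a small constant $\psi$. For the second, the smallest singular value of $A$ is bounded away from zero w.h.p., because $\delta<1$. So $\|A_S^{-1}\|=O(\|A_S^{-1}A\|)=O(1+\|B\|)$, and (8) applies.

For the third, put $t=N^{-1.1}$ and consider, for each basis, the map
$$(q,z)\mapsto\big((1-t)q,\ (1-tq^Tv/F)z\big).$$
It sends regular configurations satisfying (4) injectively to configurations satisfying (4) and $\|q\|_\infty\le1-t$. It changes each of $1+\|q\|^2/M$, $a^2$ and $a^2+\|c\|^2$ by a factor $1+O(t)$. Its Jacobian and, by Lemma 3, the ratio of the densities are therefore $\exp(O(Nt))=1+o(1)$. Summing over the bases proves the third bound.

Now let $G=A_S^TA_S$, and define $x$, supported on $S$, by
$$x_S=x_S^\star-(G+\mu I)^{-1}(\lambda\sigma+\mu x_S^\star).$$
With $y=A\widetilde x(s)$, it satisfies $A_S^T(y-Ax)=\lambda\sigma+\mu x_S$. The entries of $A^TA_S^{-T}\sigma$ lie in $[-1,1]$, so $\|A_S^{-T}\sigma\|=O(\sqrt N)$. By (11), $\|x-x^\star\|=O(N^{-1.4})$, and hence $\operatorname{sgn}x_S=\sigma$. Moreover,
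$$\lambda^{-1}A_{S^c}^T(y-Ax)=q+(\mu/\lambda)B^T(\sigma\circ x_S)$$
differs from $q$ by $O(N^{-1.4})$, so its entries lie in $(-1,1)$.

Thus w.h.p. $x$ is the Elastic-net minimizer and has the signed support of $x^\star(s)$. Its velocity is $(G+\mu I)^{-1}G\dot x_S^\star$, of norm at least $\|\dot x^\star\|/2$. By Fubini's theorem, these properties hold outside a set of times of measure $o_P(1)$. Removing that set from (10), and from the lower bound on the length, proves both claims. ∎
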